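# DECOMPOSITIONS OF A TENSOR IN BLOCK TERMS WITH GENERIC CORES: UNIQUENESS BEYOND KRUSKAL'S CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniqueness of decompositions of a third-order tensor in $R$ terms of multilinear rank $(L,M,N)$ with generic cores. De Lathauwer's theorem requires the three block Kruskal ranks to sum to at least $2R+2$. Let $\ell$ be the smallest block dimension and $\kappa\ell$ the largest. For $\ell\ge 10^6\kappa^5$ and every $R\ge2$, we determine exactly which Kruskal ranks guarantee uniqueness for all factor matrices at once: every two of them must sum to at least $R+1$. If the factor matrices are fixed before the cores are drawn, and $\varepsilon=44\kappa^{3/2}\ell^{-1/2}\le1/3$, it suffices that each Kruskal rank exceed $\varepsilon R$ and that their sum be at least $(1+3\varepsilon)R+3$. In the same setting we relax De Lathauwer's condition for blocks of any size with $N\ge L+M-1$. No restriction is placed on the factor matrices of a competing decomposition.

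**Key words.** multilinear algebra, block term decomposition, uniqueness, Kruskal rank, Hilbert series

**AMS subject classifications.** 15A69, 14N07, 13D40

## 1. Introduction

A block term decomposition writes a tensor as a sum of $R$ terms of small multilinear rank. De Lathauwer [3] introduced these decompositions and extended Kruskal's uniqueness theorem [14] to them. For rank-$(L,M,N)$ terms, his condition on the k′-ranks $k_1,k_2,k_3$ of the factor matrices is

$$k_1+k_2+k_3\ge 2R+2 \tag{1.1}$$

[3, Theorem 5.5]. He assumes that the cores are generic and that $N\ge L+M-1$. He also considers only those alternative decompositions whose first two factor matrices have maximal k′-rank.

For rank-1 terms, (1.1) cannot be lowered [4]. We show that for blocks it can, and for large blocks we find the exact replacement. Genericity of the cores can be understood in two ways. One set of cores may have to serve for all factor matrices, as in the proof in [3]. Alternatively, the set may depend on the factor matrices. Write $\ell=\min(L,M,N)$ and $\kappa=\max(L,M,N)/\ell$. Our results are as follows.

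(i) *All factor matrices* (Theorem 4.4, the main result). For generic cores with $\ell\ge10^6\kappa^5$, the k′-ranks $k_1,k_2,k_3$ guarantee uniqueness if and only if

$$k_1+k_2\ge R+1,\qquad k_1+k_3\ge R+1,\qquad k_2+k_3\ge R+1. \tag{1.2}$$

(ii) *Given factor matrices, large blocks* (Theorem 5.2). If $\varepsilon=44\kappa^{3/2}\ell^{-1/2}\le 1/3$, generic cores give uniqueness when

$$\min(k_1,k_2,k_3)>\varepsilon R,\qquad k_1+k_2+k_3\ge(1+3\varepsilon)R+3. \tag{1.3}$$

(iii) *Given factor matrices, blocks of any size* (Theorem 5.3). If $N\ge L+M-1$, generic cores give uniqueness when (1.1) holds, and also when

$$k_3N>aL+bM\quad\text{for some integers } a<k_1,\ b<k_2 \text{ with } a+b=R. \tag{1.4}$$

Condition (1.1) implies (1.2). For three equal k′-ranks $k$, it allows $R\le 3k/2-1$. Result (i) raises this to the sharp bound $R\le 2k-1$. Result (ii) allows $R\le(3k-3)/(1+3\varepsilon)$, and the factor 3 is optimal. The blocks in (i) and (ii) must be very large, but their size does not depend on $R$, and they may be cubic.

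Section 2 defines covers of a tensor. Section 3 reduces uniqueness to a property of covers and proves the estimate on which (i) and (ii) rest. Sections 4 and 5 contain the uniqueness theorems.

### 1.1. Notation and basic definitions

We write $\mathbf a$, $\mathbf A$, $\mathcal A$ for vectors, matrices and tensors, and $\bullet_n$ for the mode-$n$ product. A tensor $\mathcal D$ is also viewed as a trilinear form $\mathcal D(\mathbf x,\mathbf y,\mathbf z)$, and $\mathcal D(\mathbf x)$ is the matrix $\mathcal D(\mathbf x,\cdot,\cdot)$. For subspaces $U,E$ we put $d(U|E)=\dim(U+E)-\dim E$. The relation $\mathbf x\perp E$ means that $\mathbf x^T\mathbf u=0$ for all $\mathbf u\in E$. Parts of a partition may be empty. Throughout, $R\ge2$, $[R]=\{1,\dots,R\}$, and

$$\ell=\min(L,M,N),\qquad h=\max(L,M,N),\qquad \kappa=h/\ell,\qquad \delta=11\sqrt h .$$

**Definition 1.1.** Matrices are *independent* if their concatenation has full column rank. The *k′-rank* of $[\mathbf A_1\ \dots\ \mathbf A_R]$ is the largest $k\le R$ such that any $k$ of the $\mathbf A_r$ are independent [2].

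We work over $\mathbb C$. A property is *generic* if it holds outside a proper algebraic subset. The real points of such a subset have measure zero, and our counterexamples can be taken real, so the theorems also hold over $\mathbb R$.

We use the following form of the fiber dimension theorem, which we call *counting*. Consider an algebraic condition on pairs $(\mathcal D,x)$, with $\mathcal D$ in a vector space and $x$ in a variety $X$. Suppose that, for each fixed $x$, it defines a set of codimension at least $c$. Then, for generic $\mathcal D$, the solutions $x$ form a set of dimension at most $\dim X-c$, which is empty if this number is negative. Recall also that the $M\times N$ matrices of rank at most $\rho\le\min(M,N)$ have codimension $(M-\rho)(N-\rho)$.

### 1.2. Earlier work

For rank-1 terms, Kruskal's theorem has been extended using information finer than the k-ranks [5, 16]. For blocks, much is known about rank-$(1,L_r,L_r)$ terms [6, 18], and rank-$(M_r,N_r,\cdot)$ terms are treated in [7]. The closest result to ours remains [3, Theorem 5.5]. We know of no earlier result that lowers (1.1) for general blocks when the factor matrices are arbitrary and none has full column rank.

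Several of our tools have earlier sources.

- Covers are slice decompositions, whose additivity and structure are studied in [10, 12].
- The induction in Lemma 3.2 is that of Kruskal's permutation lemma [14, 17]. Versions for subspaces appear in [1, 2].
- Lemma 3.4 starts with a differentiation in the manner of Terracini's lemma. Li [15] uses differentiation and parameter counts to prove rank additivity for two generic cubic tensors.
- The Hilbert series inequality in Lemma 3.4 is elementary and classical (see [8]). Evaluating such an inequality at a real point is familiar from the Golod–Shafarevich theorem [9].
- The variety in the proof of Theorem 5.3 is the one that defines geometric rank [13].

## 2. Block term decompositions and covers

We consider

$$\mathcal T=\sum_{r=1}^R\mathcal T_r,\qquad \mathcal T_r=\mathcal D_r\bullet_1\mathbf A_r\bullet_2\mathbf B_r\bullet_3\mathbf C_r, \tag{2.1}$$

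with cores $\mathcal D_r\in\mathbb C^{L\times M\times N}$ and with $\mathbf A_r\in\mathbb C^{I\times L}$, $\mathbf B_r\in\mathbb C^{J\times M}$, $\mathbf C_r\in\mathbb C^{K\times N}$. The factor matrices $\mathbf A=[\mathbf A_1\dots\mathbf A_R]$, $\mathbf B$, $\mathbf C$ have k′-ranks $k_1,k_2,k_3\ge1$. Let $A_r$ be the column space of $\mathbf A_r$, and put $A_P=\sum_{r\in P}A_r$. We define $B_P$ and $C_P$ in the same way. "Generic cores" always refers to the whole tuple $(\mathcal D_1,\dots,\mathcal D_R)$.

**Definition 2.1.** Decomposition (2.1) is *unique* if the following holds. Whenever $\mathcal T=\sum_{r=1}^R\bar{\mathcal T}_r$ and each $\bar{\mathcal T}_r$ has mode-1, mode-2 and mode-3 ranks at most $L$, $M$ and $N$, the $\bar{\mathcal T}_r$ are a permutation of the $\mathcal T_r$.

This implies essential uniqueness in the sense of [3]. It also excludes alternatives with smaller or zero terms.

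**Definition 2.2.** A triple of subspaces $(E,F,G)$ *covers* a tensor if the image of that tensor in $(\mathbb C^I/E)\otimes(\mathbb C^J/F)\otimes(\mathbb C^K/G)$ is zero. The triple has *type* $(a,b,c)$ if $\dim E\le aL$, $\dim F\le bM$ and $\dim G\le cN$. The *cost* of a partition $(P_1,P_2,P_3)$ of a subset of $[R]$, relative to the triple, is

$$d(A_{P_1}|E)+d(B_{P_2}|F)+d(C_{P_3}|G).$$

The *defect* $\Delta$ of a cover of $\mathcal T$ is the least cost of a partition of $[R]$. The cover is *trivial* if $\Delta=0$.

Enlarging the subspaces preserves a cover. If a cover of $\mathcal T$ covers some of the terms individually, then it covers the sum of the other terms.

## 3. Basic lemmas

The first lemma is a form of Sylvester's inequality.

**Lemma 3.1.** *Let $r$ range over a set of $\sigma$ indices. Suppose that any $\beta$ or fewer of the $\mathbf B_r$ are independent, that any $\gamma$ or fewer of the $\mathbf C_r$ are independent, and that each $\mathbf X_r$ has rank at least $\rho$. Then*

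$$\operatorname{rank}\sum_r\mathbf B_r\mathbf X_r\mathbf C_r^T\ge\rho\min(\sigma,\beta,\gamma,\beta+\gamma-\sigma).$$

*Proof.* Let $m$ be the minimum, and assume $m>0$. Partition the indices into $Q,V_2,V_3$ with $|Q|=m$, $|V_2|\le\beta-m$ and $|V_3|\le\gamma-m$. Modulo $B_{V_2}$ and $C_{V_3}$, only the terms in $Q$ remain, and their factors are still independent. The resulting matrix has rank $\sum_{r\in Q}\operatorname{rank}\mathbf X_r\ge\rho m$. ∎

**Lemma 3.2.** *Let $a,b,c\ge0$ be integers with $a+b+c=R$, $a<k_1$, $b<k_2$ and $c<k_3$. If every cover of $\mathcal T$ of type $(a,b,c)$ is trivial, then (2.1) is unique.*

*Proof.* Let $\bar A_i,\bar B_i,\bar C_i$ be the spaces spanned by the mode-1, mode-2 and mode-3 vectors of an alternative term $\bar{\mathcal T}_i$.

(i) *Covers.* For $a'\le a$, a space of dimension at most $a'L$ contains at most $a'$ of the $A_r$. The same holds in the other modes. Hence every cover of type $(a,b,c)$ equals $(A_{P_1},B_{P_2},C_{P_3})$ for a partition of $[R]$ with sizes $a,b,c$. Moreover, there is no cover of a type obtained by lowering one of $a,b,c$. These facts apply to $(\bar A_{S_1},\bar B_{S_2},\bar C_{S_3})$, which is a cover whenever $(S_1,S_2,S_3)$ partitions $[R]$.

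(ii) *One mode.* Suppose $a\ge1$. Let $|S|=a$ and $i\notin S$. Then $\bar A_i\not\subseteq\bar A_S$. Otherwise we could complete $S$ to a partition with sizes $a,b,c$ and delete $i$ from its part, which would give a cover of lower type. It follows that $\bar A_{S\cup\{i\}}$ contains two different spaces $A_P$ with $|P|=a$, so it has dimension $(a+1)L$. Thus each $\bar A_i$ has dimension $L$, and the sum of any $a+1$ of them is direct.

We claim that $\bar A_S$ contains $|S|$ of the $A_r$ whenever $1\le|S|\le a$. This holds for $|S|=a$. Assume it for sets of size $j\ge2$. Let $|S|=j-1$, and let $\bar A_S$ contain exactly $m$ of the $A_r$. The $R-j+1$ spaces $\bar A_{S\cup\{i\}}$ intersect pairwise in $\bar A_S$. Therefore

$$m+(R-j+1)(j-m)\le R.$$

Since $j<R$, this gives $m\ge j-1$ and proves the claim. In particular, $\bar A_i=A_{\pi_1(i)}$ for a permutation $\pi_1$. We obtain such a permutation in each mode whose entry of $(a,b,c)$ is positive.

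(iii) *The terms.* These permutations agree. For instance, suppose $\pi_1(i)=\pi_2(i')$ with $i\ne i'$. A partition with $i\in S_1$ and $i'\in S_2$ would then produce overlapping sets $P_1,P_2$ in (i). After relabeling, all the permutations are the identity.

Assume, without loss of generality, that $a\ge1$. Given $r$, choose a partition with sizes $a,b,c$ and with $r\in S_1$. Take quotients by $A_{S_1\setminus\{r\}}$, $B_{S_2}$ and $C_{S_3}$. This annihilates $\mathcal T_i-\bar{\mathcal T}_i$ for all $i\ne r$, and hence also their negated sum $\mathcal T_r-\bar{\mathcal T}_r$. In each mode, the quotient map is injective on the span of the mode-$n$ vectors of $\mathcal T_r-\bar{\mathcal T}_r$. So $\mathcal T_r=\bar{\mathcal T}_r$. ∎

**Lemma 3.3.** *A generic $\mathcal D\in\mathbb C^{L\times M\times N}$ has the following properties.*

(a) *Its contraction with any nonzero vector, in any mode, has rank greater than $\ell-\sqrt h$.*

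(b) *If $N\ge L+M-1$, then $\mathcal D(\mathbf x,\mathbf y,\cdot)\neq\mathbf 0$ for all nonzero $\mathbf x,\mathbf y$.*

*Proof.* We use counting. In (a), rank at most $\ell-\sqrt h$ is a condition of codimension at least $h$, while the vector ranges over a projective space of dimension less than $h$. In (b) there are $N$ conditions and $L+M-2$ parameters. ∎

The next lemma is the central estimate. It says that every cover is close to a trivial one, with an error of order $\sqrt h$ per term.

**Lemma 3.4.** *Generic cores have the following property. Let $S\subseteq[R]$, and let the factor matrices be arbitrary, with any numbers of rows and any ranks. If $(E,F,G)$ covers $\sum_{r\in S}\mathcal T_r$, then $S$ has a partition of cost at most $\delta|S|$.*

*Proof.* It is enough to treat one set $S$, of size $w\ge1$. If $h\le121$, the partition $(S,\emptyset,\emptyset)$ has cost at most $hw\le\delta w$. So assume $h>121$.

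Passing to quotients, we may take $E=F=G=0$. Restricting to the spans of the columns and padding with zero rows, we may take $(I,J,K)=(wL,wM,wN)$. The hypothesis then becomes the polynomial identity

$$\sum_{r\in S}\mathcal D_r(\mathbf A_r^T\mathbf x,\mathbf B_r^T\mathbf y,\mathbf C_r^T\mathbf z)=0. \tag{3.1}$$

(i) *Differentiation.* Consider the cores and factor matrices that satisfy (3.1) and for which every partition costs more than $\delta w$. They form a locally closed set $V$. If the lemma fails, some irreducible component of $V$ projects dominantly to the space of cores. By generic smoothness [11, Lemma III.10.5], the differential of this projection is surjective at some point of that component. Fix such a point.

Let $\mathfrak q$ be the ideal generated by the bilinear forms

$$\mathcal D_r(\mathbf e_l,\mathbf B_r^T\mathbf y,\mathbf C_r^T\mathbf z),\qquad \mathcal D_r(\mathbf A_r^T\mathbf x,\mathbf e_m,\mathbf C_r^T\mathbf z),\qquad \mathcal D_r(\mathbf A_r^T\mathbf x,\mathbf B_r^T\mathbf y,\mathbf e_n),$$

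where $r\in S$ and the $\mathbf e$'s run over the unit vectors. There are at most $3hw$ of these forms.

Every variation $(\dot{\mathcal D}_r)$ of the cores lifts to a tangent vector of $V$. In the derivative of (3.1), the terms due to the variation of the factor matrices lie in $\mathfrak q$. Hence

$$\sum_{r\in S}\dot{\mathcal D}_r(\mathbf A_r^T\mathbf x,\mathbf B_r^T\mathbf y,\mathbf C_r^T\mathbf z)\in\mathfrak q$$

for every $(\dot{\mathcal D}_r)$. In particular, $(\mathbf a^T\mathbf x)(\mathbf b^T\mathbf y)(\mathbf c^T\mathbf z)\in\mathfrak q$ whenever $\mathbf a,\mathbf b,\mathbf c$ are columns of $\mathbf A_r,\mathbf B_r,\mathbf C_r$ for the same $r$.

(ii) *Choice of variables.* Choose a longest list $(r_i,\mathbf a_i,\mathbf b_i,\mathbf c_i)$, $1\le i\le n$, with two properties. The vectors $\mathbf a_i,\mathbf b_i,\mathbf c_i$ are columns of $\mathbf A_{r_i},\mathbf B_{r_i},\mathbf C_{r_i}$, and each of the families $(\mathbf a_i)$, $(\mathbf b_i)$, $(\mathbf c_i)$ is linearly independent. By maximality, for each $r\in S$, at least one of $A_r,B_r,C_r$ lies in the span of the corresponding family. So $S$ has a partition of cost at most $3n$.

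Take $x_i=\mathbf a_i^T\mathbf x$, $y_i=\mathbf b_i^T\mathbf y$ and $z_i=\mathbf c_i^T\mathbf z$ as part of a coordinate system, and set the other coordinates to zero. We obtain a quotient $\mathcal Q$ of a polynomial ring in $3n$ variables by at most $3hw$ quadratic forms. In this quotient, $x_iy_jz_k=0$ whenever $r_i=r_j=r_k$.

(iii) *Two bounds on the Hilbert series.* For $0<t<1$, let $H(t)=\sum_j(\dim\mathcal Q_j)t^j$. Dividing a graded algebra by a quadratic form lowers its dimension in degree $j$ by at most its dimension in degree $j-2$. The value of its Hilbert series at $t$ is therefore multiplied by at least $1-t^2$. Thus

$$H(t)\ge(1-t^2)^{3hw}(1-t)^{-3n}.$$

On the other hand, a monomial that is nonzero in $\mathcal Q$ omits, for each $r$, one of the three groups of variables belonging to $r$. There are $3^w$ ways to choose the omitted groups, and each choice leaves $2n$ variables. Thus

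$$H(t)\le3^w(1-t)^{-2n}.$$

(iv) *Comparison.* Taking logarithms in the two bounds gives

$$nt\le w\ln3+\frac{3hw\,t^2}{1-t^2}.$$

For $t=0.6/\sqrt h$, each term on the right is at most $1.1w$. Hence $3n\le11\sqrt h\,w=\delta w$, which contradicts the definition of $V$. ∎

## 4. Uniqueness for all factor matrices

In this section we prove result (i). Lemma 4.1 describes covers of small defect, and Lemma 4.2 shows that they are trivial under (1.2). Lemma 4.3 bounds the defect when one k′-rank is much smaller than $R$. Throughout the section, the cores have the properties in Lemmas 3.3(a) and 3.4.

Let $a,b,c\ge0$ and $e\ge1$ be integers with

$$a+b+c=R,\qquad k_1\ge a+e,\qquad k_2\ge b+e,\qquad k_3\ge c+e. \tag{4.1}$$

Let $(E,F,G)$ be a cover of $\mathcal T$ of type $(a,b,c)$ whose defect satisfies

$$4\kappa\Delta<e\ell. \tag{4.2}$$

Fix a partition $(P_1,P_2,P_3)$ of least cost, and let $d_1,d_2,d_3$ be the three terms of that cost. A prime denotes an image in $\mathbb C^J/B_{P_2}$ or $\mathbb C^K/C_{P_3}$. Put

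$$s=\lfloor3\kappa\Delta/\ell\rfloor,\qquad\beta=k_2-|P_2|,\qquad\gamma=k_3-|P_3|,$$

$$\mathbf T'(\mathbf x)=\sum_{r\in P_1}\mathbf B_r'\,\mathcal D_r(\mathbf A_r^T\mathbf x)\,\mathbf C_r'^{\,T},\qquad\omega(\mathbf x)=\#\{r\in P_1:\mathbf A_r^T\mathbf x\ne\mathbf0\}.$$

**Lemma 4.1.** *Assume (4.1) and (4.2). The following statements, and their analogues in the other two modes, hold.*

(a) *We have $\min(\beta,\gamma)>3e/4>s$. Among the indices $r\in P_1$, any $\beta$ or fewer of the $\mathbf B'_r$ are independent, and so are any $\gamma$ or fewer of the $\mathbf C'_r$.*

(b) *We have $\dim F'+\dim G'<(s+1)\ell/3$. For every $\mathbf x\perp E$, the rank of $\mathbf T'(\mathbf x)$ is less than $(s+1)\ell/3$.*

(c) *If $P\subseteq P_1$ and $\omega(\mathbf x)\le m$ for all $\mathbf x\perp E+A_P$, then $d_1\le d(A_P|E)+\delta m$.*

*Proof.* If $|P_1|\ge a+e$, then $d_1\ge eL>\Delta$, which is impossible. Hence $\dim A_{P_1}=|P_1|L$, and

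$$0\le d(E|A_{P_1})=\dim E+d_1-|P_1|L\le d_1+(a-|P_1|)L. \tag{4.3}$$

Analogous inequalities hold in modes 2 and 3.

(a) The inequality for mode 2 gives $|P_2|\le b+\Delta/\ell$. Thus $\beta\ge e-\Delta/\ell>3e/4$, and likewise $\gamma>3e/4$. By (4.2), $s<3e/4$. The independence follows from the definition of k′-rank.

(b) Divide the three inequalities (4.3) by $L,M,N$, respectively, and add them. Since $|P_1|+|P_2|+|P_3|=a+b+c$, we obtain $\dim F'/M+\dim G'/N\le\Delta/\ell$. Therefore

$$\dim F'+\dim G'\le\kappa\Delta<(s+1)\ell/3.$$

The image of $\mathcal T$ in the quotients is the sum of the images of the terms in $P_1$, and it is covered by $(E,F',G')$. So for $\mathbf x\perp E$, the matrix $\mathbf T'(\mathbf x)$ vanishes modulo $F'$ and $G'$. Its rank is thus at most $\dim F'+\dim G'$.

(c) Let $Q=\{r\in P_1:A_r\not\subseteq E+A_P\}$. A generic $\mathbf x\perp E+A_P$ has $\omega(\mathbf x)=|Q|$, so $|Q|\le m$. The triple $(E+A_P,F+B_{P_2},G+C_{P_3})$ covers $\sum_{r\in Q}\mathcal T_r$. By Lemma 3.4, $Q$ has a partition $(Q_1,Q_2,Q_3)$ of cost at most $\delta m$ relative to this triple. Relative to $(E,F,G)$, the partition

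$$\big((P_1\setminus Q)\cup Q_1,\ P_2\cup Q_2,\ P_3\cup Q_3\big)$$

then costs at most $d(A_P|E)+d_2+d_3+\delta m$. This number must be at least $d_1+d_2+d_3$. ∎

For the rest of the section we assume $\ell\ge10^6\kappa^5$. Then $\sqrt h\le\ell/(1000\kappa^2)$. Consequently

$$90\kappa^2\delta<\ell, \tag{4.4}$$

and every contraction of a core with a nonzero vector has rank at least $0.9\ell$.

**Lemma 4.2.** *If (1.2), (4.1) and (4.2) hold, then $\Delta=0$.*

*Proof.* By (1.2), we have $\beta+\gamma\ge|P_1|+1$. We show that $d_1\le3\delta s$. If $|P_1|\le2s$, this follows from Lemma 4.1(c) with $P=\emptyset$. So assume $|P_1|>2s$.

(i) *There is a set $P\subseteq P_1$ with $|P|\ge s$ and $d(A_P|E)\le2\delta s$.* If $s=0$, take $P=\emptyset$. Otherwise partition $P_1$ into $Q,V_2,V_3$ with

$$|Q|=2s,\qquad|V_2|\le\beta-s,\qquad|V_3|\le\gamma-s.$$

This is possible because $\beta,\gamma>s$ and $\beta+\gamma>|P_1|$. The triple $(E,F'+B'_{V_2},G'+C'_{V_3})$ covers the sum of the images of the terms in $Q$. Lemma 3.4, applied to the factor matrices $\mathbf A,\mathbf B',\mathbf C'$, gives a partition $(Q_1,Q_2,Q_3)$ of $Q$ of cost at most $2\delta s$.

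By Lemma 4.1(a),

$$d(B'_{Q_2}|F'+B'_{V_2})\ge\ell\min(|Q_2|,s)-\dim F',$$

and similarly in mode 3. Lemma 4.1(b) and (4.4) now yield

$$\ell\big(\min(|Q_2|,s)+\min(|Q_3|,s)\big)<2\delta s+(s+1)\ell/3\le s\ell.$$

Hence $|Q_2|+|Q_3|<s$, and we can take $P=Q_1$.

(ii) *Every $\mathbf x\perp E+A_P$ has $\omega(\mathbf x)\le s$.* Put $\sigma=\omega(\mathbf x)$. Since $\sigma\le|P_1|-s$, we have $\beta+\gamma-\sigma\ge s+1$. We also have $\beta,\gamma\ge s+1$. If $\sigma\ge s+1$, Lemma 3.1 would give $\operatorname{rank}\mathbf T'(\mathbf x)\ge0.9\ell(s+1)$, contrary to Lemma 4.1(b).

(iii) *Conclusion.* Lemma 4.1(c) gives $d_1\le3\delta s$. The hypotheses are symmetric in the modes, so the same bound holds for $d_2$ and $d_3$. Hence

$$\Delta\le9\delta s\le(27\kappa\delta/\ell)\Delta.$$

By (4.4), this forces $\Delta=0$. ∎

Lemma 3.4 gives $\Delta\le\delta R$. This is too weak for (4.2) when the smallest k′-rank is much less than $R$. In that case we apply Lemma 3.4 repeatedly to small sets of terms.

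**Lemma 4.3.** *Let $p\ge1$, $k_3\ge p$ and $k_1\ge R+1-p$. Every cover $(E,F,0)$ of $\mathcal T$ with $\dim E\le(2p-1)L$ has defect at most $22\kappa\delta p$.*

*Proof.* The kernel of $\mathbf A$ has dimension at most $(p-1)L$.

(i) *A chain of subspaces.* Put $F_0=F$. Given $F_j$, let $\Lambda_j=\{r:B_r\not\subseteq F_j\}$. If $|\Lambda_j|<5p$, stop. Otherwise choose $Q\subseteq\Lambda_j$ with $|Q|=5p$.

The triple $(E+A_{[R]\setminus Q},F_j,0)$ covers $\sum_{r\in Q}\mathcal T_r$. So $Q$ has a partition $(Q_1,Q_2,Q_3)$ of cost at most $5p\delta<p\ell/2$. The bounds on $\ker\mathbf A$ and $\dim E$ show that the first term of this cost is at least $(|Q_1|-3p)L$. The third term is at least $\min(|Q_3|,p)N$. Hence $|Q_1|<7p/2$, $|Q_3|<p/2$ and $|Q_2|>p$.

Choose $U_j\subseteq Q_2$ with $|U_j|=p$, and put $F_{j+1}=F_j+B_{U_j}$. The dimension grows by at most $5p\delta$. The sets $U_j$ are disjoint, so the process stops at some $F_n$.

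(ii) *The length of the chain.* For $j<n$, choose $\mathbf y_j\perp F_j$ with $\mathbf B_r^T\mathbf y_j\ne\mathbf0$ for all $r\in U_j$. Let $\mathbf H_j$ be the $RL\times K$ matrix whose $r$th block row is $\mathcal D_r(\cdot,\mathbf B_r^T\mathbf y_j,\cdot)\,\mathbf C_r^T$. The columns of $\mathbf A\mathbf H_j=\mathcal T(\cdot,\mathbf y_j,\cdot)$ lie in $E$. Therefore

$$\operatorname{rank}[\mathbf H_0\ \dots\ \mathbf H_{n-1}]\le\dim E+\dim\ker\mathbf A\le3pL.$$

For $i<j$, the block rows of $\mathbf H_j$ indexed by $U_i$ vanish. Those indexed by $U_j$ have total rank at least $0.9p\ell$, because the corresponding $\mathbf C_r$ are independent. This block triangular structure gives $0.9np\ell\le3pL$. So $n\le10\kappa/3$.

(iii) *The defect.* The triple $(E,F_n,0)$ covers $\sum_{r\in\Lambda_n}\mathcal T_r$. Hence $\Lambda_n$ has a partition of cost at most $5p\delta$ relative to it. Add all remaining indices to the second part. Relative to $(E,F,0)$, the resulting partition costs at most

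$$\dim(F_n/F)+5p\delta\le5p\delta(n+1)\le22\kappa\delta p.\qquad∎$$

**Theorem 4.4.** *Let $\ell\ge10^6\kappa^5$ and $R\ge2$. There is a nonempty Zariski open set $\Omega$ of tuples of cores, depending only on $L,M,N,R$, with the following property. For every tuple in $\Omega$ and all integers $1\le k_1,k_2,k_3\le R$, these two statements are equivalent:*

(a) *Decomposition (2.1) is unique for all $I,J,K$ and all factor matrices with k′-ranks $k_1,k_2,k_3$.*

(b) *Every two of $k_1,k_2,k_3$ sum to at least $R+1$.*

*Proof.* Choose $\Omega$ so that the properties in Lemmas 3.3(a) and 3.4 hold, and so that the first slice of each core in each mode has full rank.

(i) *Sufficiency.* Permuting the modes, assume that $p=k_3$ is the smallest k′-rank. By Lemmas 3.2 and 4.2, it is enough to choose $a,b,c,e$ satisfying (4.1) such that every cover of type $(a,b,c)$ satisfies (4.2).

Suppose first that $R\le7p$, and put $e=\lceil R/7\rceil\le p$. Adding the inequalities (1.2) gives

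$$k_1+k_2+k_3-R\ge(R+3)/2\ge3e-1/2.$$

The last step uses $R\ge2$ if $e=1$, and $R\ge7e-6$ if $e\ge2$. Since the left side is an integer, it is at least $3e$. So there are $a,b,c$ satisfying (4.1). Lemma 3.4 gives $\Delta\le\delta R\le7\delta e$, and (4.2) follows from (4.4).

Suppose next that $R>7p$. Take $e=p$ and $(a,b,c)=(2p-1,\,R+1-2p,\,0)$. Condition (4.1) holds because $k_1,k_2\ge R+1-p$. By Lemma 4.3 and (4.4), $4\kappa\Delta\le88\kappa^2\delta p<p\ell$.

(ii) *Necessity.* Suppose, without loss of generality, that $k_2+k_3\le R$. Put

$$\mathbf v_k(t)=(1,t,\dots,t^{k-1})^T,\qquad\lambda_r=(-1)^r\binom{R-1}{r-1}.$$

Then $\sum_r\lambda_rf(r)=0$ for every polynomial $f$ of degree at most $R-2$.

The slices $\mathcal D_r(\mathbf e_1)$ all have the same rank. So there are nonsingular $\mathbf G_r,\mathbf H_r$ with $\mathbf G_r\mathcal D_r(\mathbf e_1)\mathbf H_r^T=\lambda_r\mathcal D_1(\mathbf e_1)$. Define

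$$\mathbf A_r=\mathbf v_{k_1}(r)\otimes\mathbf I_L,\qquad\mathbf B_r=\mathbf v_{k_2}(r)\otimes\mathbf G_r,\qquad\mathbf C_r=\mathbf v_{k_3}(r)\otimes\mathbf H_r.$$

These factor matrices have k′-ranks $k_1,k_2,k_3$. The nonzero matrices $\mathbf S_r=\mathbf B_r\mathcal D_r(\mathbf e_1)\mathbf C_r^T$ satisfy

$$\sum_r\mathbf S_r=\Big(\sum_r\lambda_r\mathbf v_{k_2}(r)\mathbf v_{k_3}(r)^T\Big)\otimes\mathcal D_1(\mathbf e_1)=\mathbf 0.$$

Add one vector $\mathbf u$ to the first column of every $\mathbf A_r$. The term $\mathcal T_r$ changes by the outer product of $\mathbf u$ and $\mathbf S_r$, while $\mathcal T$ is unchanged. Varying $\mathbf u$ gives infinitely many decompositions. ∎

*Remark 1.* The necessity part uses no assumption on the block size. Its mechanism, a linear dependence in a Khatri–Rao product, is a familiar obstruction; compare [6, Theorem 2.1]. Condition (1.2) is the condition under which the k′-rank bound of [2] guarantees full column rank of all three Khatri–Rao products.

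*Example 1.* The cores must be generic jointly. Let $k_1+k_2+k_3\le2R+1$, with some $k_i\ge2$. As above, there are nonzero $\mu_i$ with

$$\sum_{i=1}^{2R}\mu_i\,\mathbf v_{k_1}(i)\otimes\mathbf v_{k_2}(i)\otimes\mathbf v_{k_3}(i)=0$$

(compare [4]). Take the Kronecker product with any nonzero core $\mathcal D$, and move $R$ terms to the other side. This gives two different decompositions in which all cores equal $\mathcal D$. Thus (1.2) is not sufficient for equal cores.

The example also shows that Theorem 4.4 needs some restriction on the shape. For $(L,M,N)=(L,M,LM)$, all generic cores are equivalent under changes of basis, so the construction applies to them.

## 5. Uniqueness for given factor matrices

We now fix the factor matrices and allow the exceptional set of cores to depend on them. The construction in the necessity part of Theorem 4.4 is then unavailable, and one can go below (1.2).

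### 5.1. Large blocks

The following lemma replaces Lemma 3.1.

**Lemma 5.1.** *Fix $\mathbf B_r,\mathbf C_r$ for $r\in\Sigma$. Let $Q\subseteq\Sigma$ have $m\ge1$ elements, with $m\ell^2\ge3h|\Sigma|$. Suppose that the $\mathbf B_r$, $r\in Q$, are independent, and that the $\mathbf C_r$, $r\in Q$, are independent. Then, for generic cores,*

$$\operatorname{rank}\sum_{r\in\Sigma}\mathbf B_r\mathcal D_r(\mathbf x_r)\mathbf C_r^T>m\ell/3$$

*for all nonzero vectors $\mathbf x_r\in\mathbb C^L$.*

*Proof.* For fixed $\mathbf x_r$, the linear map from the cores to the matrices $\mathbf X_r=\mathcal D_r(\mathbf x_r)$ is surjective. Fix the $\mathbf X_r$ with $r\notin Q$. Apply left inverses of $[\mathbf B_r]_{r\in Q}$ and $[\mathbf C_r]_{r\in Q}$ to the sum. The result is $\operatorname{blockdiag}(\mathbf X_r)_{r\in Q}+\mathbf H$ for a fixed matrix $\mathbf H$. Let $W_{\mathbf H}$ be the set of $(\mathbf X_r)_{r\in Q}$ for which this matrix has rank at most $m\ell/3$.

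The pairs $((\mathbf X_r),t)$ with $(\mathbf X_r)\in W_{t\mathbf H}$ form a closed cone of dimension at least $\dim W_{\mathbf H}+1$. Its intersection with the hyperplane $t=0$ is $W_{\mathbf 0}$. Hence $\dim W_{\mathbf H}\le\dim W_{\mathbf 0}$.

The set $W_{\mathbf 0}$ is a finite union of sets defined by $\operatorname{rank}\mathbf X_r\le\rho_r$, where $\rho_r\le\min(M,N)$ and $\sum_{r\in Q}\rho_r\le m\ell/3$. Put $\mu=\min(M,N)\ge\ell$. By the Cauchy–Schwarz inequality, each of these sets has codimension at least

$$\sum_{r\in Q}(\mu-\rho_r)^2\ge\tfrac49m\ell^2>L|\Sigma|.$$

The vectors $\mathbf x_r$ have $L|\Sigma|$ parameters, so counting completes the proof. ∎

**Theorem 5.2.** *Suppose that $\varepsilon=44\kappa^{3/2}\ell^{-1/2}\le1/3$. Fix factor matrices whose k′-ranks satisfy (1.3). Then (2.1) is unique for generic cores.*

*Proof.* Put $e=\lfloor\varepsilon R\rfloor+1$. By (1.3), each $k_i\ge e$ and $k_1+k_2+k_3\ge R+3e$. So there are $a,b,c$ satisfying (4.1).

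Take cores as in Lemmas 3.3(a) and 3.4. Require also the conclusion of Lemma 5.1 in every mode, for the primed matrices of every partition of $[R]$ and for every admissible $\Sigma$ and $Q$. These are finitely many generic conditions.

Consider a cover of type $(a,b,c)$. Since $\varepsilon=4\kappa\delta/\ell$ and $\Delta\le\delta R$, condition (4.2) holds, and Lemma 4.1 applies. Let $\mathbf x\perp E$ have $\sigma=\omega(\mathbf x)\ge1$, and put $m=\min(\sigma,\beta,\gamma)$. By Lemma 4.1(a),

$$m/\sigma\ge3\varepsilon/4\ge9\varepsilon^2/4\ge3h/\ell^2.$$

Lemmas 5.1 and 4.1(b) then give

$$m\ell/3<\operatorname{rank}\mathbf T'(\mathbf x)<(s+1)\ell/3.$$

Thus $m\le s$. Since $\beta,\gamma>s$, it follows that $\sigma\le s$.

Lemma 4.1(c) with $P=\emptyset$ yields $d_1\le\delta s$, and the same holds in the other modes. Hence

$$\Delta\le3\delta s\le(9\varepsilon/4)\Delta\le3\Delta/4.$$

So $\Delta=0$, and Lemma 3.2 applies. ∎

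*Remark 2.* The coefficient $1+3\varepsilon$ cannot be replaced by a number less than 1. Suppose that $k_1+k_2+k_3\le R+1$. Take $\mathbf A_r=\mathbf v_{k_1}(r)\otimes\mathbf I_L$, $\mathbf B_r=\mathbf v_{k_2}(r)\otimes\mathbf I_M$ and $\mathbf C_r=\mathbf v_{k_3}(r)\otimes\mathbf I_N$. For any $\mathcal X\in\mathbb C^{L\times M\times N}$, replacing each $\mathcal D_r$ by $\mathcal D_r+\lambda_r\mathcal X$ leaves $\mathcal T$ unchanged.

### 5.2. Blocks of arbitrary size

Covers also give an improvement for the shapes considered in [3, Theorem 5.5], with no lower bound on the block size.

**Theorem 5.3.** *Let $N\ge L+M-1$. Fix factor matrices whose k′-ranks satisfy (1.4) or (1.1). Then (2.1) is unique for generic cores.*

*Proof.* Under (1.4), use the integers $a,b$ given there. Under (1.1), put $a=k_1-1$ and $b=R-a$. In this case $k_2+k_3-R>b$, and hence $k_2,k_3>b$.

Let $(E,F,0)$ be a cover of type $(a,b,0)$, and put

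$$\Sigma=\{r:A_r\not\subseteq E\text{ and }B_r\not\subseteq F\}.$$

By Lemma 3.2, it suffices to show that $\Sigma$ is empty. All $\mathbf x\perp E$ and $\mathbf y\perp F$ satisfy

$$\sum_{r\in\Sigma}\mathbf C_r\,\mathcal D_r(\mathbf A_r^T\mathbf x,\mathbf B_r^T\mathbf y,\cdot)=\mathbf0. \tag{5.1}$$

Let $X_\Sigma\subseteq\mathbb C^I\times\mathbb C^J$ be the open set on which $\mathbf A_r^T\mathbf x$ and $\mathbf B_r^T\mathbf y$ are nonzero for all $r\in\Sigma$. It meets $E^\perp\times F^\perp$ in a dense subset.

(i) *Under (1.4), $|\Sigma|\le k_3$.* Consider any set $\Sigma$ with more than $k_3$ elements. At each point of $X_\Sigma$, equation (5.1) imposes $\dim C_\Sigma\ge k_3N$ independent linear conditions on the cores. By counting, for generic cores and all such sets, the solutions in $X_\Sigma$ have dimension at most $I+J-k_3N$. But $E^\perp\times F^\perp$ has dimension at least $I+J-aL-bM$, which is larger.

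(ii) *Under (1.1), $|\Sigma|\le k_3$.* For $\mathbf x\perp E$, the columns of $\mathcal T(\mathbf x)$ lie in $F$, so its rank is at most $bM$. By Lemma 3.3(b), $\mathcal D_r(\mathbf A_r^T\mathbf x)$ has rank $M$ whenever $\mathbf A_r^T\mathbf x\neq\mathbf0$. Lemma 3.1 shows that there are at most $b$ such indices. Taking $\mathbf x$ generic in $E^\perp$ gives $|\Sigma|\le b<k_3$.

(iii) *Conclusion.* The $\mathbf C_r$, $r\in\Sigma$, are independent, so each term of (5.1) vanishes separately. Unless $\Sigma$ is empty, this contradicts Lemma 3.3(b) at a point of $X_\Sigma\cap(E^\perp\times F^\perp)$. ∎

*Example 2.* For rank-$(2,2,3)$ terms, (1.4) reads $k_1+k_2\ge R+2$ and $k_3>2R/3$. With $R=30$, the k′-ranks $(16,16,21)$ suffice. Their sum is 53, whereas (1.1) requires 62.

## 6. Discussion and future research

For large blocks of comparable dimensions and generic cores, Theorem 4.4 determines when the k′-ranks alone guarantee uniqueness. The constant $10^6$ has not been optimized and is far beyond the block sizes used in practice. Example 1 shows that some restriction on the shape is necessary. We do not know the smallest $L$ for which the theorem holds for $L\times L\times L$ blocks and all $R$.

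Theorem 5.2 has the optimal leading coefficient as the blocks grow with $\kappa$ fixed. We have not determined the best order of $\varepsilon$, nor whether the lower bound on the smallest k′-rank can be removed.

Lemma 3.4 is not constructive. An efficient test of its conclusion for given cores would be an important step toward certifying individual decompositions. Terms of unequal size and tensors of higher order also remain to be studied.
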